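# On Continua of Limit Points in Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang and Ye showed that primal-dual interior-point iterates for linear programming either converge or have a continuum of limit points, provided that they stay uniformly centered and that the duality gap and the centering parameter tend to zero. We study when the second case occurs and which continua arise.

Without uniform centrality, every continuum in Euclidean space arises, up to an affine embedding, for suitably chosen centering parameters and step-lengths. One linear program serves for all continua in $\mathbf R^\nu$. The steps tend to zero, and the gap and the centering parameter tend to zero as fast as one prescribes. Alternatively, if no rates are prescribed, centrality may be lost as slowly as one prescribes.

Our continua lie in a face of codimension two of the solution set, and this is best possible. On any linear program with strictly feasible points, if the steps tend to zero and the gaps are summable, then a limit point in the relative interior of the solution set or of one of its facets forces convergence.

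**Keywords:** Linear programming, Primal-dual interior-point algorithms, Limit points, Continua, Circuits.

**Abbreviated Title:** Continua of Limit Points

## 1 Introduction

We study the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge 0,\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. A pair $z=(x,y)\ge0$ is feasible if $Ax=b$ and $y-c\in\operatorname{range}A^T$, and strictly feasible if in addition $z>0$. Strictly feasible pairs are assumed to exist. The solution set is then a product $\mathcal S=\mathcal S_P\times\mathcal S_D$ of two polytopes. We write $X=\operatorname{diag}(x)$, and similarly for other vectors, and $e$ denotes a vector of ones.

The following framework goes back to Kojima, Mizuno and Yoshise [10]. We take it in the form used by Tapia, Zhang and Ye [14].

**Algorithm 1.** *Start from a strictly feasible $z^0$. For $k=0,1,2,\dots$, put $g^k=(x^k)^Ty^k$ and do the following.*

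1. *Select $\sigma^k\in[0,1)$ and $\tau^k\in(0,1)$.*
2. *Compute $\Delta z^k=(\Delta x,\Delta y)$ from*
$$A\Delta x=0,\quad \Delta y\in\operatorname{range}A^T,\quad Y^k\Delta x+X^k\Delta y=\sigma^k\frac{g^k}{n}e-X^kY^ke.\tag{1.2}$$
3. *Let $\hat\alpha^k=\max\{\alpha:z^k+\alpha\Delta z^k\ge0\}$ and $\alpha^k=\min(1,\tau^k\hat\alpha^k)$.*
4. *Set $z^{k+1}=z^k+\alpha^k\Delta z^k$.*

Since $\Delta x^T\Delta y=0$, the duality gap satisfies

$$g^{k+1}=\rho^kg^k,\qquad \rho^k=1-\alpha^k(1-\sigma^k).\tag{1.3}$$

The convergence theory in [14] rests on six assumptions.

- **A1** $g^k\to0$.
- **A2** There is $\gamma\in(0,1)$ such that $\min(X^kY^ke)\ge\gamma g^k/n$ for every $k$.
- **A3** $\sigma^k\to0$.
- **A4** $\sigma^k\to0$ at least R-linearly.
- **A5** $\sigma^k=O(g^k)$.
- **A6** $\inf_k\tau^k>0$.

Theorem 4.1 of [14] shows that $\{z^k\}$ converges under A1, A2, A4 and A6, and it gives a rate when A5 replaces A4. Under A1–A3 it gives an alternative in the manner of Ostrowski [11]: the steps tend to zero, and so the sequence converges or its limit points form a continuum. (A continuum is a nonempty compact connected set.) That paper does not decide whether the second case ever happens.

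Later work supplied more sufficient conditions for convergence. Gonzaga and Tapia [8] proved that the Mizuno–Todd–Ye iterates converge to the analytic center of $\mathcal S$. Bonnans and Gonzaga [3] treated a broad class of path-following methods for monotone complementarity problems, Bonnans and Potra [4] allowed infeasible iterates, and Potra [12] obtained Q-superlinear convergence of the iterates. These results concern iterates in a neighborhood of the central path.

On the negative side, Bruin, Fokkink, Gu and Roos [5] found chaotic behavior in a Dikin-type primal-dual method. Badly behaved central paths were constructed by Gilbert, Gonzaga and Karas [7] for nonlinear objectives and by Bolte and Pauwels [2] for nonlogarithmic barriers. The closest analogue of our work concerns another algorithm: Bauschke and Noll [1] realized a circle as the limit set of nonconvex alternating projections with vanishing steps. We know of no earlier run of Algorithm 1 that has vanishing steps and fails to converge.

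Our main result, Theorem 5.1, produces such runs. Their limit set is an affine copy of any prescribed continuum in $\mathbf R^\nu$. They satisfy all of A1–A6 except A2, and the gap converges to zero Q-quadratically, or faster if desired. Thus no rate of decay of a positive $\sigma^k$ can substitute for A2. Corollary 5.1 adds that A1, A3 and A6 no longer ensure convergence if the constant $\gamma$ in A2 is replaced by any sequence tending to zero.

Theorem 3.1 shows that the location of our continua is optimal. It assumes vanishing steps and a summability condition, but neither A2 nor A3. It also implies that the second case of the alternative is empty under A1–A3. That last consequence is close in spirit to [3], and we claim no priority for it.

Section 2 collects preliminary facts. Section 3 decomposes the steps into circuits and proves the convergence theorem. Section 4 introduces a linear program on which Algorithm 1 can be steered along chosen circuits. Section 5 contains the main theorem, and Section 6 offers some final remarks.

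## 2 Preliminaries

We quote three facts. The first and third are Proposition 2.1 and Theorem 3.2 of [14], in the numbering of the 1991 report. The second is due to Güler and Ye [9].

**Proposition 2.1** *Let $\{z^k\}$ be generated by Algorithm 1.*

*(i) The sequence is bounded, and under A1 its limit points belong to $\mathcal S$.*

*(ii) Under A1 and A2, its limit points are strictly complementary, that is, they lie in the relative interior of $\mathcal S$.*

*(iii) Under A1 and A2, $\|z^{k+1}-z^k\|=O(g^k+\sigma^k)$.*

The next lemma lets us specify $\alpha$ in place of $\tau$. It also shows that the ratio $\rho$ controls both parameters.

**Lemma 2.1** *Let $z$ be strictly feasible and let $\Delta z$ solve (1.2) for some $\sigma\in[0,1)$. Suppose that $\alpha\in(0,1)$ and $z+\alpha\Delta z>0$. Then this step is produced by some $\tau\in(0,1)$, and $\rho=1-\alpha(1-\sigma)$ satisfies $\sigma\le\rho$ and $1-\tau\le\rho$.*

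**Proof:** The gap at $z+t\Delta z$ is $(1-t(1-\sigma))x^Ty$, so $\alpha<\hat\alpha\le1/(1-\sigma)$. Hence $\tau=\alpha/\hat\alpha$ lies in $[1-\rho,1)$. Also $\rho-\sigma=(1-\alpha)(1-\sigma)\ge0$. □

Let $I_0$ index the components of $z$ that vanish throughout $\mathcal S$. We add one assumption to the list.

- **A7** $\sum_k|z_i^{k+1}-z_i^k|<\infty$ for every $i\in I_0$.

**Lemma 2.2** *Assumption A7 holds if $\sum_kg^k<\infty$. It also holds if A2 holds and $\limsup\sigma^k<1$.*

**Proof:** For a strictly complementary solution $(x^*,y^*)$ we have $(y^*)^Tx^k+(x^*)^Ty^k=g^k$. Thus $z_i^k=O(g^k)$ for $i\in I_0$, which proves the first statement.

For the second, drop the index $k$ and let $D=X^{1/2}Y^{-1/2}$. The vectors $D^{-1}\Delta x$ and $D\Delta y$ are orthogonal. By (1.2) and A2 their sum has norm $O(\sqrt g)$. Dividing their $i$-th components by $\sqrt{x_iy_i}$ and using A2 again gives $|\Delta z_i|=O(z_i)$. For $i\in I_0$ it follows from (1.3) that

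$$|z_i^{k+1}-z_i^k|=O(\alpha^kg^k)=O(g^k-g^{k+1}),$$

which is summable. □

## 3 Descent Along Circuits

In this section norms are Euclidean. A *circuit* is a nonzero vector of minimal support in $\ker A$. There are finitely many circuits of unit length. Every $h\in\ker A$ is a nonnegative combination of circuits $d$ that *conform* to $h$, meaning that $d_ih_i>0$ whenever $d_i\ne0$ (Rockafellar [13]). Let $N$ index the components of $x$ that vanish throughout $\mathcal S_P$.

**Lemma 3.1** *Each primal step of Algorithm 1 is a combination $x^{k+1}-x^k=\sum_dt_d^kd$ of unit circuits, with $t_d^k\ge0$, such that*

*(i) $\sum_dt_d^k|d_i|=|x_i^{k+1}-x_i^k|$ for every $i$;*

*(ii) if $t_d^k>0$ and $d_N=0$, then $\sum_id_i/x_i^k>0$.*

**Proof:** A conformal decomposition gives (i). Drop the index $k$, and let $d$ conform to $\Delta x$. Multiplying (1.2) by $d^TX^{-1}$ and using $d^T\Delta y=0$, we get

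$$0<d^TX^{-1}Y\Delta x=\sigma\frac gn\sum_i\frac{d_i}{x_i}-d^Ty.$$

Any $y^*\in\mathcal S_D$ is supported in $N$. So $d_N=0$ implies $d^Ty=d^Ty^*=0$, and (ii) follows. □

By (ii), the circuits parallel to $\mathcal S_P$ that occur in a step are descent directions for the logarithmic barrier. The barrier may nevertheless increase, because a step can overshoot. We therefore replace it by a function that ignores small overshoots.

Let $f:\mathbf R^l\to\mathbf R$ be strongly convex with modulus $c_1$, and let $\nabla f$ have Lipschitz constant $c_2$. Let $\mathcal D$ be a finite set of unit vectors, and let $\mathcal V$ consist of the subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. Write $\pi_V(q)$ for the minimizer of $f$ on $q+V$. For $\epsilon>0$ and $Q>1$ define

$$\Phi(q)=\max_{V\in\mathcal V}\left\{f(\pi_V(q))+\epsilon Q^{\dim V}\right\}.$$

Then $f\le\Phi\le f+\epsilon Q^l$. A subspace attaining the maximum is called *active* at $q$.

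**Lemma 3.2** *There is $Q>1$, independent of $\epsilon$, such that the following hold whenever $V$ is active at $q$.*

*(i) $\|q-\pi_V(q)\|^2\le2\epsilon Q^{\dim V}/c_1$.*

*(ii) Let $\|q-p\|\le\sqrt\epsilon$ and $q-p=\sum_{d\in\mathcal D}t_dd+r$, where $t_d\ge0$, and where $\nabla f(p)^Td<0$ whenever $t_d>0$. Then*

$$\Phi(q)\le\Phi(p)-\sqrt\epsilon\sum_{d\in\mathcal D\setminus V}t_d+\|\nabla f(\pi_V(q))\|\,\|r\|.\tag{3.1}$$

**Proof:** Put $\pi=\pi_V(q)$ and $a^2=\epsilon Q^{\dim V}$, with $a>0$. Comparing $V$ with $\{0\}$ gives $f(q)-f(\pi)\le a^2$. Strong convexity yields (i).

Let $\kappa>0$ be a lower bound for $\operatorname{dist}(d,V')$ over all $V'\in\mathcal V$ and $d\in\mathcal D\setminus V'$. Take $d\in\mathcal D\setminus V$ and $W=V+\mathbf Rd$. Since $\nabla f(\pi)\perp V$, the projection of $\nabla f(\pi)$ onto $W$ has norm at most $|\nabla f(\pi)^Td|/\kappa$. Comparing $V$ with $W$, and using strong convexity on $q+W$, we obtain

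$$(Q-1)a^2\le f(\pi)-f(\pi_W(q))\le\frac{|\nabla f(\pi)^Td|^2}{2c_1\kappa^2}.$$

Choose $Q$ so that $\kappa\sqrt{2c_1(Q-1)}\ge c_3:=\max\{1,\,c_2(1+\sqrt{2/c_1})\}$. Then $|\nabla f(\pi)^Td|\ge c_3a$.

By (i), $\|\nabla f(p)-\nabla f(\pi)\|\le c_3a$. So if $t_d>0$, then $\nabla f(\pi)^Td<c_3a$. This forces $\nabla f(\pi)^Td\le-c_3a\le-\sqrt\epsilon$.

Finally, convexity and $\nabla f(\pi)\perp V$ give

$$\Phi(p)\ge f(\pi_V(p))+a^2\ge\Phi(q)-\nabla f(\pi)^T(q-p).$$

Substituting the expansion of $q-p$ proves (3.1). □

**Theorem 3.1** *Let $\{z^k\}$ be generated by Algorithm 1. Assume A1, A7 and $z^{k+1}-z^k\to0$. If $\{x^k\}$ has a limit point in the relative interior of $\mathcal S_P$, or in the relative interior of a facet of $\mathcal S_P$, then $\{x^k\}$ converges. The same holds for $\{y^k\}$ and $\mathcal S_D$.*

**Proof:** By primal-dual symmetry it suffices to treat $\{x^k\}$. Let $\bar x$ be a limit point as in the statement, chosen in the relative interior of $\mathcal S_P$ if possible. Let $P$ be its support, and let $Z$ be the complement of $P\cup N$. Put $p^k=x_P^k$ and $\bar p=\bar x_P$. Let $\mathcal D$ be the set of unit circuits supported in $P$, regarded as vectors in $\mathbf R^P$. Lemma 3.1 gives

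$$p^{k+1}-p^k=\sum_{d\in\mathcal D}t_d^kd+r^k,\qquad\|r^k\|\le\theta^k:=\sum_{d\notin\mathcal D}t_d^k.$$

Let $R$ bound all components of the iterates, and put $f_0(p)=-\sum_i\log p_i$. Choose $\delta>0$ so that $p\in(0,R]^P$ and $f_0(p)\le f_0(\bar p)+2$ imply $p\ge2\delta e$. Let $K=[\delta,R]^P$. Continue $-\log$ outside $[\delta,R]$ by its quadratic Taylor polynomials at the endpoints. This turns $f_0$ into a function $f$ to which Lemma 3.2 applies, with the same values and gradients on $K$.

*Step 1: the remainders are small.* Call $\{a,\dots,b-1\}$ a *stretch* if $p^k\in K$ for all its members $k$. We claim that

$$\sum_{k=a}^{b-1}\theta^k\to0\quad\text{as }a\to\infty,\text{ uniformly over stretches.}\tag{3.2}$$

Let $\theta_N^k$ be the part of $\theta^k$ that comes from circuits with $d_N\ne0$. By A7 and Lemma 3.1(i), $\sum_k\theta_N^k<\infty$. This proves (3.2) if $Z$ is empty.

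Otherwise $\bar x$ is in the relative interior of a facet. Consider the functionals $d\mapsto d_i$, $i\in Z$, on $\{d\in\ker A:d_N=0\}$. They vanish on the hyperplane parallel to the facet. They are positive at $x^*-\bar x$ for $x^*$ in the relative interior of $\mathcal S_P$. Hence they are positive multiples of one another.

In this case no limit point is in the relative interior of $\mathcal S_P$. It follows that $x_Z^k\to0$ along the indices with $p^k\in K$. For all large such $k$, Lemma 3.1(ii) excludes the circuits with $d_N=0$ and $d_Z<0$. Every circuit contributing to $\theta^k-\theta_N^k$ then has $d_Z>0$. Fixing $i\in Z$, we find a constant $c_4>0$ such that all sufficiently late stretches satisfy

$$c_4\sum_{k=a}^{b-1}(\theta^k-\theta_N^k)\le x_i^b-x_i^a+\sum_{k\ge a}\theta_N^k.$$

Since $p^{b-1}\in K$ and the steps vanish, $x_i^b\to0$. This proves (3.2).

*Step 2: the sequence is trapped in $K$.* Fix $\epsilon$ with $\epsilon Q^{|P|}\le1/2$. Let $c_5$ bound $\|\nabla f(\pi_V(q))\|$ over $q\in K$ and $V\in\mathcal V$. Choose an index $a$ such that

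- $f_0(p^a)\le f_0(\bar p)+1/2$;
- all steps from $a$ on are shorter than $\min(\delta,\sqrt\epsilon)$;
- $c_5\sum\theta^k\le1$ on every stretch starting at $a$.

Suppose that $f_0(p^k)\le f_0(\bar p)+2$ for $a\le k<b$. Then $p^a,\dots,p^b\in K$, and Lemma 3.1(ii) allows us to apply (3.1). Thus

$$f_0(p^b)\le\Phi(p^b)\le\Phi(p^a)+1\le f_0(\bar p)+2.$$

By induction $p^k\in K$ for all $k\ge a$. Consequently $\sum_k\theta^k<\infty$, and the components of $x^k$ outside $P$ tend to zero.

Now let $\epsilon>0$ be arbitrary, and let $V_k$ be active at $p^{k+1}$. Summing (3.1) over all large $k$ gives

$$\sum_k\ \sum_{d\in\mathcal D\setminus V_k}t_d^k<\infty.\tag{3.3}$$

*Step 3: there is only one limit point.* Put $\mathcal D(p)=\{d\in\mathcal D:\nabla f(p)^Td=0\}$. Choose a limit point $\hat p$ of $\{p^k\}$ for which $\mathcal D(\hat p)$ has the fewest elements, and let $W$ be the span of $\mathcal D(\hat p)$. Suppose that $p^k\not\to\hat p$.

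Take $\delta'>0$ so small that $\|p^k-\hat p\|>\delta'$ infinitely often, and that $\mathcal D(p)\subset\mathcal D(\hat p)$ whenever $\|p-\hat p\|\le3\delta'$. Take $\epsilon$ so small that Lemma 3.2(i) gives $\|q-\pi_V(q)\|\le\delta'$ for active $V$. If $\|p^{k+1}-\hat p\|\le2\delta'$, then

$$\mathcal D\cap V_k\subset\mathcal D(\pi_{V_k}(p^{k+1}))\subset\mathcal D(\hat p),$$

so $V_k\subset W$. By (3.3), the numbers $\operatorname{dist}(p^{k+1}-p^k,W)$ have a finite sum over these $k$.

Choose $a_j\to\infty$ with $p^{a_j}\to\hat p$. Let $b_j$ be the first later index with $\|p^{b_j}-\hat p\|>\delta'$. A subsequence of $\{p^{b_j}\}$ converges to a point $\tilde p$ with $\|\tilde p-\hat p\|=\delta'$. The finite sum above shows that $\tilde p-\hat p\in W$. The choice of $\hat p$ gives $\mathcal D(\tilde p)=\mathcal D(\hat p)$. Thus $\hat p$ and $\tilde p$ both minimize $f$ on $\hat p+W$, contradicting strict convexity. □

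**Corollary 3.1** *The sequence $\{z^k\}$ converges in each of the following cases.*

*(i) A1–A3 hold.*

*(ii) $\sum_kg^k<\infty$, $z^{k+1}-z^k\to0$, and some limit point lies in the relative interior of $\mathcal S$ or of a facet of $\mathcal S$.*

**Proof:** Lemma 2.2 gives A7 in both cases. In case (i), Proposition 2.1 supplies the other hypotheses of Theorem 3.1. For (ii), note that a facet of $\mathcal S_P\times\mathcal S_D$ is the product of one factor with a facet of the other. □

## 4 A Steerable Linear Program

From now on we use the maximum norm. Fix $\nu\ge1$, and put $\ell=\nu+4$, $L=2\nu+4$ and $n=3\nu+11$. The variables are $x=(u,w,p,v,x_0)\ge0$, where $u\in\mathbf R^2$, $w,p\in\mathbf R^{\nu+2}$, $v\in\mathbf R^\ell$ and $x_0\in\mathbf R$. We take $c=0$; Section 6 explains how to add a nonconstant objective. The constraints are

$$\begin{aligned}u_1+\textstyle\sum_j\beta_jp_j&=v_1,\\ u_2-\textstyle\sum_j\beta_j'p_j&=v_2,\\ w_j+p_j&=v_{j+2}\qquad(1\le j\le\nu+2),\\ e^Tv+x_0&=n\Gamma.\end{aligned}\tag{4.1}$$

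Here $\Gamma\ge2L$ is an integer to be fixed in Lemma 4.1, and

$$(\beta_j,\beta_j')=\begin{cases}(1,1),&j\le\nu,\\(-1,-1),&j=\nu+1,\\(2,1),&j=\nu+2.\end{cases}$$

A tilde over a vector deletes its last component. The first $\ell$ equations read $\tilde A\tilde x=0$, where $\tilde A=[\,I\ \ H\ \ {-I}\,]$ and the $j$-th column of $H$ has entries $\beta_j,-\beta_j',1$ in rows $1,2,j+2$.

The strictly feasible dual vectors with gap $g$ are $y=\frac{g}{n\Gamma}s(\lambda)$, where

$$s(\lambda)=(\lambda,\ H^T\lambda,\ e-\lambda,\ 1),\qquad\lambda\in\Lambda:=\{\lambda\in\mathbf R^\ell:s(\lambda)>0\}.$$

The set $\Lambda$ is nonempty, bounded, open and convex. We call $(x,\lambda)$ the *state* of the algorithm.

Given a state, write $s=s(\lambda)$ and define $(h,\hat s)$ by

$$Sh+X\hat s=\Gamma e,\qquad Ah=0,\qquad\hat s\in\operatorname{range}A^T.\tag{4.2}$$

Summing the equations gives $x^T\hat s=n\Gamma$, so $\hat s=s(\hat\lambda)$ for some $\hat\lambda\in\mathbf R^\ell$. The solution of (1.2) is given by $\Delta x=\sigma h$ and $y+\Delta y=\sigma\frac g{n\Gamma}\hat s$.

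For *controls* $\eta,\rho\in(0,1)$, take $\alpha=1-\rho+\eta\rho$ and $\sigma=\eta\rho/\alpha$. Both lie in $(0,1)$, and the step becomes

$$x^+=x+\eta\rho h,\qquad\lambda^+=\lambda+\eta(\hat\lambda-\lambda),\qquad g^+=\rho g.\tag{4.3}$$

By Lemma 2.1, this is a step of Algorithm 1 whenever $x^+>0$ and $\lambda^+\in\Lambda$.

When $\rho$ is small, $x$ barely moves while $\lambda$ can move a great deal. We shall use this to bring $\lambda$ near a boundary point of $\Lambda$ at which $h$ becomes unbounded along a chosen circuit.

Let $\varphi(\lambda)=-\sum_i\log\tilde s_i(\lambda)$, let $\lambda^c$ be its minimizer, and put $G(x,\lambda)=\tilde A\tilde X\tilde S^{-1}\tilde A^T$. Eliminating $h$ from (4.2), and using $\tilde A\tilde x=0$, shows that $\lambda^+=T_\eta(\lambda)$, where

$$T_\eta(\lambda)=\lambda-\eta\Gamma\,G(x,\lambda)^{-1}\nabla\varphi(\lambda).\tag{4.4}$$

The map $T_\eta$ depends on $x$. It fixes $\lambda^c$, and its derivative there is $I-\eta M(x)$, where

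$$M(x)=\Gamma\,G(x,\lambda^c)^{-1}\nabla^2\varphi(\lambda^c).$$

Let $\mathcal X$ be the set of $x>0$ that satisfy (4.1) and $\|\tilde x\|<2L$. Neighborhoods and null sets of primal points are understood relative to $\{x:Ax=b\}$.

**Lemma 4.1** *If $\Gamma$ is large enough, the following hold for all $x\in\mathcal X$.*

*(i) The eigenvalues of $M(x)$ are real and exceed $1$.*

*(ii) There is a smooth map $R$ from a neighborhood of $\bar\Lambda$ into $\Lambda$ such that $T_{1/2}\circ R$ is the identity, and the iterates of $R$ from any point of $\bar\Lambda$ converge to $\lambda^c$.*

**Proof:** The function $\varphi$ does not depend on $\Gamma$. The positive definite matrices $G(x,\lambda^c)$ are bounded on $\mathcal X$, independently of $\Gamma$. This gives (i).

Since $\tilde A\tilde x=0$, we have $G(x,\lambda)(\lambda^*-\lambda)=\tilde A\tilde S^{-1}\tilde X\tilde s(\lambda^*)$. Hence $T_{1/2}(\lambda)=\lambda^*$ if and only if

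$$\tilde A\tilde S^{-1}q=0,\qquad q=e-\frac2\Gamma\tilde X\tilde s(\lambda^*).$$

For large $\Gamma$ and $\lambda^*$ near $\bar\Lambda$, the vector $q$ is close to $e$. The equation then says that $\lambda$ minimizes $-\sum_iq_i\log\tilde s_i(\lambda)$. Define $R(\lambda^*)$ to be this minimizer. It depends smoothly on $q$, so $R$ has Lipschitz constant $O(1/\Gamma)$ on $\bar\Lambda$, uniformly in $x$. Since $R(\lambda^c)=\lambda^c$, (ii) follows. □

We fix such a $\Gamma$. Call a state $(x,\lambda)\in\mathcal X\times\Lambda$ *steerable* if there are $\eta_1,\dots,\eta_K\in(0,1)$ such that, with $x$ held fixed,

$$T_{\eta_K}\circ\dots\circ T_{\eta_1}(\lambda)=\lambda^c,$$

all intermediate points lie in $\Lambda$, and the derivative of the left side with respect to $(\eta_1,\dots,\eta_K)$ has rank $\ell$. By the implicit function theorem, the steerable states form an open set.

The next proof borrows two classical devices: Richardson iteration with reciprocal eigenvalues as step-lengths, and Koenigs linearization. We also use a standard fact. If an analytic map on a connected open set has nonzero Jacobian determinant somewhere, then its preimages of null sets are null.

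**Lemma 4.2** *Almost every state in $\mathcal X\times\Lambda$ is steerable.*

**Proof:** We first show that $M(x)$ has distinct eigenvalues for almost every $x$. The discriminant of the characteristic polynomial of $\nabla^2\varphi(\lambda^c)^{-1}G(x,\lambda^c)$ is a polynomial in $\tilde x\in\ker\tilde A$. Taking $p=0$ and $(u,w)=v$ makes $G$ an arbitrary positive diagonal matrix. If $G=\operatorname{diag}(t,t^2,\dots,t^\ell)$, the Courant–Fischer theorem puts the eigenvalues within constant factors of $t,\dots,t^\ell$. They are distinct for large $t$, so the discriminant is not identically zero.

Fix $x\in\mathcal X$ for which the eigenvalues $m_1,\dots,m_\ell$ of $M(x)$ are distinct. Use coordinates $\psi$ for $\lambda-\lambda^c$ in which $M(x)$ is diagonal. For $\eta\in(0,1)^\ell$, the composition $W_\eta=T_{\eta_\ell}\circ\dots\circ T_{\eta_1}$ has the form

$$W_\eta(\psi)=D(\eta)\psi+O(\|\psi\|^2),\qquad D(\eta)=\operatorname{diag}\Big(\prod_j(1-\eta_jm_i)\Big).$$

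The derivative of the remainder with respect to $\eta$ is also $O(\|\psi\|^2)$.

Put $\eta^0=(1/m_1,\dots,1/m_\ell)$, which lies in $(0,1)^\ell$ by Lemma 4.1(i). The diagonal of $D(\eta)$ vanishes at $\eta^0$, and its Jacobian there is diagonal and nonsingular. So some $\eta'$ near $\eta^0$ has $D(\eta')=\kappa I$ with $0<\kappa<1$.

Write $W=W_{\eta'}$, and choose $\kappa_1>\kappa$ with $\kappa_1^2<\kappa$. On a small complex ball about $0$, the iterates of $W$ satisfy $\|W^k(\psi)\|\le\kappa_1^k\|\psi\|$. Consecutive terms of $\kappa^{-k}W^k$ therefore differ by $O((\kappa_1^2/\kappa)^k)$. The limit $\Psi$ is analytic, with $\Psi'(0)=I$. Thus for almost every real $\psi$ in the ball, no component of $\Psi(\psi)$ vanishes. For such $\psi$,

$$\kappa^{-k}W_\eta(W^k(\psi))\to D(\eta)\Psi(\psi)$$

in $C^1$, as functions of $\eta$ near $\eta^0$. The limit has a nondegenerate zero at $\eta^0$. So for large $k$ the map $\eta\mapsto W_\eta(W^k(\psi))$ has a nondegenerate zero nearby. Hence $(x,\lambda)$ is steerable for almost every $\lambda$ near $\lambda^c$.

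Now take any $\lambda\in\Lambda$. On its compact sublevel set of $\varphi$, (4.4) gives

$$\varphi\circ T_\eta\le\varphi-c_6\eta\|\nabla\varphi\|^2$$

for some $c_6>0$ and all small $\eta>0$. Thus for some rational $\eta<1/\max_im_i$, the iterates of $T_\eta$ from $\lambda$ stay in $\Lambda$ and converge to $\lambda^c$. Each such $T_\eta$ has a nonsingular derivative at $\lambda^c$. The points $\lambda$ for which $(x,\lambda)$ is not steerable therefore lie in a countable union of null sets. Fubini's theorem completes the proof. □

Call a state *generic* if it is steerable, and so is every state reached from it by finitely many steps (4.3) that have rational controls and stay in $\mathcal X\times\Lambda$. Such steps preserve genericity.

**Lemma 4.3** *Almost every state in $\mathcal X\times\Lambda$ is generic.*

**Proof:** For fixed controls, the map $(x,\lambda)\mapsto(x^+,\lambda^+)$ is analytic on the convex set of all strictly feasible states. By (4.2), $(h,\hat s-s)$ is the Newton direction for $XSe=\Gamma e$. This equation is solved by the state of the central path, and at that state the derivative of the Newton direction is $-I$. The step therefore has the nonsingular derivative $\operatorname{diag}((1-\eta\rho)I,(1-\eta)I)$ there. Since there are countably many finite sequences of rational controls, Lemma 4.2 gives the result. □

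Let $d^j$ be the circuit whose nonzero components are

$$(u_1,u_2,w_j,p_j)=(-\beta_j,\ \beta_j',\ -1,\ 1).$$

We say that $d=\pm d^j$ is *admissible* at $x$ if

$$0<\sum_i\frac{d_i}{x_i}<\frac{|\beta_j|}{u_1}+\frac{|\beta_j'|}{u_2}.\tag{4.5}$$

The next result is a partial converse of Lemma 3.1. On this linear program, Algorithm 1 can imitate any move within $\mathcal X$ along an admissible circuit, however small $\rho$ is required to be.

**Theorem 4.1** *Let $\omega:(0,\infty)\to(0,1/2]$ be any function. Let $(x,\lambda)$ be generic, with any current gap. Let $d=\pm d^j$ be admissible at $x$, and let $t>0$ satisfy $x+td\in\mathcal X$. For every $\delta>0$ there is a finite sequence of steps (4.3), staying in $\mathcal X\times\Lambda$, such that*

*(i) every step has $\rho\le\omega(g)$, where $g$ is the gap before that step;*

*(ii) the last primal iterate is within $\delta$ of $x+td$, and all earlier ones are within $\delta$ of $x$;*

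*(iii) the last state is generic.*

**Proof:** We design the last step first.

*Step 1: the direction near a face of $\Lambda$.* Let $J$ be the support of $d$. Let $\lambda^*$ be zero in positions $1,2,j+2$ and equal to $1/2$ elsewhere. Then $s^*=s(\lambda^*)$ is zero on $J$ and positive off $J$. Let $\lambda'$ have the entries $|\beta_j'|,|\beta_j|,\zeta$ in those three positions and zeros elsewhere, where $\zeta>0$. Then

$$s(\lambda^*+\kappa\lambda')=s^*+\kappa s',\qquad s_J'=(|\beta_j'|,|\beta_j|,\zeta,\zeta).$$

So $\lambda^*+\kappa\lambda'\in\Lambda$ for small $\kappa>0$.

Consider (4.2) at the state $(x',\lambda^*+\kappa\lambda')$, with $x'$ near $x$. Write $h=(a/\kappa)d+h'$, where $h'\in\ker A$ and $d^Th'=0$. Since $S^*d=0$, the system becomes

$$aS'd+(S^*+\kappa S')h'+X'\hat s=\Gamma e.\tag{4.6}$$

This is a square linear system in $(a,h',\hat s)$, and we claim that it is nonsingular at $(x',\kappa)=(x,0)$. Multiplying the homogeneous system by $d^TX^{-1}$ gives $a=0$. Multiplying it by $(h')^TX^{-1}$ then shows that $h'$ is supported in $J$. So $h'$ is a multiple of $d$, whence $h'=0$ and $\hat s=0$.

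The solution of (4.6) is therefore continuous at $(x,0)$. At that point,

$$a=a_0:=\Gamma\,\frac{\sum_id_i/x_i}{\sum_is_i'd_i^2/x_i}>0,\qquad x_i\hat s_i=\Gamma-a_0s_i'd_i\quad(i\in J).$$

Let $\zeta\to0$. For the components $w_j$ and $p_j$, the quantity $a_0s_i'|d_i|$ tends to zero. For $u_1$ and $u_2$ it tends to

$$\Gamma\,\frac{\sum_id_i/x_i}{|\beta_j|/u_1+|\beta_j'|/u_2},$$

which is less than $\Gamma$ by (4.5). We can thus fix $\zeta$ so that $\hat s_J>0$ at $(x,0)$. We then fix a rational $\bar\eta\in(0,1)$ so that $s^*+\bar\eta(\hat s-s^*)>0$ there.

The last step will have the controls

$$\eta=\bar\eta,\qquad\rho=\frac{\kappa t}{\bar\eta a_0}.\tag{4.7}$$

As $(x',\kappa)\to(x,0)$, its primal outcome tends to $x+td$ and its dual outcome tends to a point of $\Lambda$. Hence there is a neighborhood $\mathcal N\subset\mathcal X$ of $x$, of radius less than $\delta$, with the following property. For all $x'\in\mathcal N$ and all sufficiently small $\kappa>0$, this step ends in $\mathcal X\times\Lambda$ at primal distance less than $\delta$ from $x+td$.

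*Step 2: reaching $\lambda^*$ with $x$ held fixed.* Since $(x,\lambda)$ is steerable, every point near $\lambda^c$ is reached from $\lambda$ by a composition of maps $T_\eta$ whose derivative with respect to the controls has rank $\ell$. By Lemma 4.1(ii), the iterate $R^i(\lambda^*)$ is such a point for some $i\ge1$. Append $i$ applications of $T_{1/2}$. Their derivatives are nonsingular, because $T_{1/2}\circ R$ is the identity.

We obtain controls $\eta^*\in(0,1)^K$ that carry $\lambda$ to $\lambda^*$. All earlier points lie in $\Lambda$, and the derivative with respect to the controls has rank $\ell$.

*Step 3: letting $x$ move.* The steps just constructed are the steps (4.3) with $\rho_1=\dots=\rho_K=0$. By the implicit function theorem, there are $\bar\rho>0$ and a neighborhood $\mathcal O$ of $\lambda^*$ with the following property. For any $\rho_1,\dots,\rho_K\in(0,\bar\rho)$, every point of $\mathcal O$ is the dual outcome of $K$ steps (4.3) with suitable controls near $\eta^*$. Moreover, all primal iterates lie in $\mathcal N$, and all earlier dual iterates lie in $\Lambda$.

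The gaps depend only on the $\rho_i$. Choose these successively, rational, and smaller than both $\bar\rho$ and the value of $\omega$ at the current gap. This determines the gap $g'$ before the last step. Only now choose $\kappa$, so small that Step 1 applies, that $\lambda^*+\kappa\lambda'\in\mathcal O\cap\Lambda$, and that (4.7) gives $\rho<\omega(g')$. Steer to $\lambda^*+\kappa\lambda'$ and take the last step.

Feasibility and the inequalities in (i) and (ii) hold strictly. We may therefore replace the remaining controls by nearby rationals, which gives (iii). □

## 5 Limit Sets

We now combine admissible moves to make the iterates trace a given continuum. Two small variables are repeatedly exchanged, along one circuit in one direction and along another circuit on the way back. Each round trip shifts the large variables by a small amount in a direction of our choice.

**Theorem 5.1** *For each $\nu\ge1$, the linear program (4.1) has a nonempty relatively open set $\mathcal U$ of strictly feasible pairs such that almost every $z^0\in\mathcal U$ has the following property. For every continuum $\mathcal C\subset[1,2]^\nu$ and every function $\omega:(0,\infty)\to(0,1/2]$, there are parameters $\sigma^k,\tau^k\in(0,1)$ for which Algorithm 1, started at $z^0$, satisfies*

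*(i) $g^{k+1}\le\omega(g^k)g^k$, $\ \sigma^k\le\omega(g^k)$ and $1-\tau^k\le\omega(g^k)$ for all $k$;*

*(ii) $z^{k+1}-z^k\to0$;*

*(iii) the set of limit points of $\{z^k\}$ is the image of $\mathcal C$ under an injective affine map, and it lies in the relative interior of a face of $\mathcal S$ of codimension two.*

*In particular, for $\omega(t)=\min(1/2,t)$, Assumptions A1 and A3–A7 hold, and the gap converges to zero at least Q-quadratically.*

**Proof:** *Step 1: a working region.* Put $\xi=(p_1,\dots,p_\nu)$. The solutions of (4.1) are parametrized affinely by $(\xi,u,v)$, through

$$p_{\nu+2}=v_1+v_2-u_1-u_2,\qquad p_{\nu+1}=e^T\xi+p_{\nu+2}+v_2-u_2,$$

together with $w_j=v_{j+2}-p_j$ and $x_0=n\Gamma-e^Tv$. Denote this point by $x(\xi,u,v)$.

Let $\bar v=(1,1,L,\dots,L)$. If $\xi\in[1,2]^\nu$, $u=0$ and $v=\bar v$, then all components of $p$ and $w$ lie in $[1,L]$. Consider the region $\mathcal R$ defined by

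$$\operatorname{dist}(\xi,[1,2]^\nu)<3\bar\epsilon,\qquad 0<u_1,u_2<\bar\epsilon,\qquad\|v-\bar v\|<3\bar\epsilon.$$

Fix $\bar\epsilon\in(0,1/6)$ so small that $\mathcal R\subset\mathcal X$ and that all components of $p$ and $w$ exceed $1/2$ on $\mathcal R$.

On $\mathcal R$, the terms of $\sum_id_i/x_i$ that belong to $w_j$ and $p_j$ total less than $2$ in absolute value. The terms that belong to $u_1$ and $u_2$ have opposite signs, and each exceeds $6$ in absolute value. So the right inequality of (4.5) always holds. For the left one, note that $u_1\ge3u_2$ implies $1/u_2-2/u_1\ge1/(3u_2)>2$, and symmetrically. Thus on $\mathcal R$:

- if $u_1\ge3u_2$, then $d^1,\dots,d^\nu$, $-d^{\nu+1}$ and $d^{\nu+2}$ are admissible;
- if $u_2\ge3u_1$, then $-d^1,\dots,-d^\nu$ and $d^{\nu+1}$ are admissible.

Let $\mathcal U$ consist of the strictly feasible pairs with

$$\xi\in(1,2)^\nu,\qquad u_1>3u_2,\qquad u_1+u_2<\bar\epsilon,\qquad\|v-\bar v\|<\bar\epsilon.$$

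By Lemma 4.3, almost every $z^0\in\mathcal U$ has a generic state. Fix such a $z^0$.

*Step 2: two operations.* Suppose that $u_1>3u_2$, and put $\epsilon=u_1+u_2$ and $t=u_1-u_2$.

A *shift* changes one coordinate $\xi_j$ by $\pm t$. The move $td^j$ exchanges $u_1$ and $u_2$, and the move $td^{\nu+1}$ exchanges them back. Together they increase $\xi_j$ by $t$. Likewise, $-td^{\nu+1}$ followed by $-td^j$ restores $u$ and decreases $\xi_j$ by $t$.

A *contraction* reduces $u$ and leaves $\xi$ unchanged. The move $\frac19(4u_1-u_2)d^{\nu+2}$ replaces $u$ by $(a,4a)$, where $a=(u_1+2u_2)/9$. The move $3a\,d^{\nu+1}$ then gives $(4a,a)$. The new sum is $\epsilon'=5(\epsilon+u_2)/9$. Since $0<u_2<\epsilon/4$,

$$\epsilon/2<\epsilon'<3\epsilon/4.\tag{5.1}$$

All these moves leave $v$ unchanged, keep $u_1$ and $u_2$ in $(0,\epsilon)$, and have norm at most $2\epsilon$. They are admissible as long as they start in $\mathcal R$.

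*Step 3: the stages.* Put $\mathcal C_0=[1,2]^\nu$, and $\mathcal C_i=\mathcal C$ for $i\ge1$. Stage $i$ starts from a generic state that satisfies

$$u_1>3u_2,\qquad\epsilon_i:=u_1+u_2<(3/4)^i\bar\epsilon,\qquad\operatorname{dist}(\xi,\mathcal C_i)<\epsilon_i.\tag{5.2}$$

This holds for $i=0$.

With $t=u_1-u_2$, mark the points of the lattice $\xi+t\mathbf Z^\nu$ that are at distance at most $t/2$ from $\mathcal C_i$. The closed cubes of side $t$ centered at the marked points cover $\mathcal C_i$, and each of them meets it. Since $\mathcal C_i$ is connected, any two marked points are joined by a chain of marked points at successive distances $t$.

Walk from $\xi$ to a marked point whose cube contains a point of $\mathcal C_i$ nearest to $\xi$. Then follow such chains through all marked points, and end within $t/2$ of $\mathcal C$. On each leg change one coordinate at a time, monotonically. The whole walk stays within $2\epsilon_i$ of $\mathcal C_i$.

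Carry out this walk by shifts, and finish with one contraction. This defines a finite path on which $v$ is constant. We shall follow it with an error less than $\delta_i\le2^{-i}\bar\epsilon$. The errors of the earlier stages leave $\|v-\bar v\|<3\bar\epsilon$, so the path lies in $\mathcal R$ and all its moves are admissible.

Admissibility and membership in $\mathcal X$ are open conditions, so a given move remains available from all points near its starting point. Successive applications of Theorem 4.1 therefore follow the path to any accuracy. The primal iterates stay within $\delta_i$ of one vertex of the path, then pass in one step to within $\delta_i$ of the next, and so on.

The path ends with $u_1=4u_2$ and $\operatorname{dist}(\xi,\mathcal C)\le t/2<\epsilon_i/2$. By (5.1), the inequalities (5.2) for stage $i+1$ hold at its endpoint. They also hold at the last iterate if $\delta_i$ is small enough. The last state is generic, so the construction continues indefinitely.

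*Step 4: the conclusions.* Part (i) follows from Theorem 4.1(i) and Lemma 2.1. In particular $g^k\le2^{-k}g^0$, so $y^k\to0$. The primal steps of stage $i$ have norm at most $2\epsilon_i+2\delta_i$, which proves (ii).

During stage $i$, the vector $v$ stays within $\delta_i$ of its value at the start of the stage. So $v^k$ converges to some $v^\infty$. Also $u^k\to0$. For $i\ge1$, every $\xi^k$ of stage $i$ is within $2\epsilon_i+\delta_i$ of $\mathcal C$, and every point of $\mathcal C$ is within $\epsilon_i+\delta_i$ of some $\xi^k$ of that stage. The set of limit points is therefore exactly

$$\{(x(\xi,0,v^\infty),\,0):\xi\in\mathcal C\}.$$

Since $c=0$, the set $\mathcal S$ is the product of the primal feasible set with $\{0\}$. At the points above, $u_1$ and $u_2$ are the only primal variables that vanish. They are two of the affine coordinates $(\xi,u,v)$, so they define a face of codimension two. This proves (iii). The final statement of the theorem follows from (i) and Lemma 2.2. □

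Any positive bounds $\sigma^k\le\bar\sigma_k$ can be imposed in Theorem 5.1. It suffices to choose $\omega$ with $\omega(t)\le\bar\sigma_k$ whenever $t\le2^{-k}g^0$. By Corollary 3.1(ii), the codimension in (iii) cannot be lowered, on any linear program, when $\mathcal C$ has more than one point.

We finish by showing that the constant in A2 cannot be allowed to decay at all. For a nonincreasing sequence $\gamma_k\in(0,1)$, consider

- **A2′** $\min(X^kY^ke)\ge\gamma_kg^k/n$ for all large $k$.

**Corollary 5.1** *Assumptions A1, A2′, A3 and A6 imply convergence of $\{z^k\}$ on every linear program if and only if $\inf_k\gamma_k>0$. If $\gamma_k\to0$, then for every continuum $\mathcal C\subset[1,2]^\nu$ there is a run on (4.1) that satisfies these four assumptions, has a Q-superlinearly convergent gap, and satisfies (ii) and (iii) of Theorem 5.1.*

**Proof:** If the infimum is positive, A2 holds for some $\gamma$, and Corollary 3.1(i) applies.

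Suppose that $\gamma_k\to0$. Take the run of Theorem 5.1 with $\omega(t)=\min(1/2,t)$. The ratio $n\min(XYe)/g$ depends only on the state; let $\chi_j>0$ be its value at the $j$-th state of this run.

On (4.1), a step with $\sigma=0$ has $\Delta x=0$ and $\Delta y=-y$, so it leaves the state unchanged. The effect of the controls on the state in (4.3) does not depend on $g$. We may therefore insert steps with $\sigma=0$ without changing the later states. Insert finitely many before each original step, so that for $j\ge1$ the $j$-th state first appears at an index $k$ with $\gamma_k\le\chi_j$. Give a step inserted at index $k$ the length $\alpha^k=1-1/(k+2)$.

The new run satisfies A2′, has vanishing steps, and has the same limit points. Moreover $\rho^k\le1/2$ and $\rho^k\to0$. The remaining claims follow from (1.3) and Lemma 2.1. □

## 6 Concluding Remarks

Under A1–A3, the continuum contemplated by Tapia, Zhang and Ye does not occur. Once uniform centrality is relaxed, it occurs in every shape, so Ostrowski's connectedness conclusion is the only restriction on the shape of the limit set. When the gaps are summable, there is also a restriction on its location: the limit points of a nonconvergent run with vanishing steps lie in faces of codimension at least two.

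The choice $c=0$ was a convenience. Append a variable $x_{n+1}\ge0$ with cost $1$ and a zero column in $A$, and start it at $g^0/n$. Then $y_{n+1}=1$, and (1.2) keeps $x_{n+1}^k$ equal to the average of the other complementarity products. With the same $\sigma^k$ and $\alpha^k$, the other variables follow the same iterates as before. Lemma 2.1 still bounds $1-\tau^k$.

The parameters in Theorem 5.1 are chosen adversarially and in exact arithmetic, as Algorithm 1 permits. The theorem limits what can be deduced from upper bounds on $\sigma^k$, $1-\tau^k$ and the gap. This includes the bounds $\sigma^k=O(g^k)$ and $1-\tau^k=O(g^k)$ used for quadratic convergence by Zhang, Tapia and Dennis [15]. It makes no assertion about any particular step-length rule used in practice. We also do not know whether A7 can be omitted from Theorem 3.1.
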